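\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{cite}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bv}{\mathbf{m}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\be}{\mathbf{e}}

\begin{document}

\title{Bilateral Sharpness-Aware Minimization without Update Alignment: The Stationarity Floor and How to Remove It}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bilateral Sharpness-Aware Minimization (BSAM) corrects the training gradient with an ascent perturbation of radius $\rho$ and a descent perturbation of radius $r$. Its known $O(T^{-1/2})$ rate assumes that the expected update is aligned with the full gradient, and this can fail even on a one-dimensional quadratic. In this paper, we remove the assumption. For $\tau$-smooth losses with gradient variance $\sigma^2$, we bound the average expected squared gradient norm by $\Phi^2+O(T^{-1/2})$, where the floor $\Phi^2$ is explicit and of order $\tau^2\rho^2+\min\{\sigma^2,\tau^2r^2\}$. This order is optimal for all parameters. With the variance bounded in expectation along the run, the floor is exact, including its constant, whenever $0<\sqrt2\sigma\le\tau r$. It tends to half of the floor of SAM as the noise vanishes, while for equal radii and large noise it is sixteen times that of SAM. We then give a radius scheduler that costs one inner product per step and attains $O(T^{-1/2})$ with neither a floor nor an alignment assumption. When alignment does hold, the scheduler leaves the entire run unchanged with any prescribed probability below one. Both guarantees cover momentum and decaying learning rates.
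\end{abstract}

\section{Introduction}

Over-parameterized networks have many solutions with low training loss, and those in flat regions often generalize better. Sharpness-Aware Minimization (SAM)~\cite{foret} looks for such regions by evaluating the gradient after a short ascent step. Deng, Pang, Zhang and Huang~\cite{bsam} added a second evaluation after a descent step and matched the norms of the two perturbed gradients. They reported that the resulting Bilateral SAM (BSAM) improves on SAM in several vision tasks.

The main theorem of~\cite{bsam} bounds the average expected squared gradient norm of BSAM by $O(T^{-1/2})$. However, it assumes \emph{update alignment}: the expected update must be a sufficient descent direction at every iterate, no matter how small the gradient is. This condition involves the unobserved full gradient, and it excludes the bias that fixed radii are known to cause in SAM~\cite{si}. The theorem also requires a constant learning rate and no momentum, whereas the experiments in~\cite{bsam} use cosine decay and momentum.

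In this paper, we determine what BSAM guarantees without alignment. The starting point is that norm matching discards the length of the descent-side gradient. Whatever its direction is, the harm it can do is controlled by the ascent-side gradient alone. This yields an alignment inequality with an explicit additive error, and we construct losses on which that error is attained. We also observe that the accumulated harm of the correction can be measured during training, because the next mini-batch gradient is a fresh estimate of the full gradient.

Our contributions are the following:
\begin{itemize}
\item We prove convergence of unmodified BSAM to an explicit stationarity floor, with momentum and non-increasing learning rates (Theorem~\ref{thm:upper}). Neither alignment nor a bound on the descent radius is needed.
\item We give a radius scheduler under which the $O(T^{-1/2})$ conclusion of~\cite{bsam} holds without alignment. On aligned runs, it intervenes only with a probability that the user can make small (Theorem~\ref{thm:test}).
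\item We prove matching lower bounds (Theorem~\ref{thm:lower}). The floor is exact when $0<\sqrt2\sigma\le\tau r$, asymptotically exact for large noise, and optimal up to an absolute constant in every case.
\end{itemize}

\section{Related Works}

\subsection{Background of BSAM}

Let $L$ be the average loss on a finite training set and let $\bg_t=\nabla L(\bw_t)$. The mini-batch $\mathbf{B}_t$ is drawn independently of the history $\mathcal F_t$, and $\E_t=\E[\,\cdot\mid\mathcal F_t]$. Norms are Euclidean, and the normalization of the zero vector is taken to be zero. BSAM computes
\begin{equation}\label{eq:grads}
\begin{aligned}
\bh_t&=\nabla L_{\mathbf B_t}(\bw_t),\qquad \bu_t=\bh_t/\|\bh_t\|,\\
\hat\bh_t&=\nabla L_{\mathbf B_t}(\bw_t+\rho_t^{max}\bu_t),\\
\check\bh_t&=\nabla L_{\mathbf B_t}(\bw_t-\rho_t^{min}\bu_t).
\end{aligned}
\end{equation}
Its correction and update direction are
\begin{equation}\label{eq:dir}
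\bc_t=\hat\bh_t-\|\hat\bh_t\|\frac{\check\bh_t}{\|\check\bh_t\|},\qquad \bd_t=\bh_t+\bc_t.
\end{equation}
With momentum $\beta\in[0,1)$ and $\bv_{-1}=\mathbf 0$, the weights follow
\begin{equation}\label{eq:update}
\bv_t=\beta\bv_{t-1}+(1-\beta)\bd_t,\quad \bw_{t+1}=\bw_t-\eta_t\bv_t.
\end{equation}
Throughout, $\bw_0$ is deterministic and $\Delta=L(\bw_0)-\inf L<\infty$.

Deng et al.~\cite[Theorem 1]{bsam} consider $\tau$-smooth mini-batch losses, conditional variance at most $\sigma^2$, and $\rho_t^{max}+\rho_t^{min}\le R$. They further assume that, for some $a>0$,
\begin{equation}\label{eq:align}
\E_t[\bg_t^\top\bd_t]\ge a\|\bg_t\|^2\quad\text{almost surely for all }t.
\end{equation}
For $\beta=0$, $\eta_t=T^{-1/2}$ and $T\ge4\tau^2/a^2$, their result gives
\begin{equation}\label{eq:old}
\frac1T\sum_{t<T}\E\|\bg_t\|^2\le\frac{2\Delta+2\tau(\sigma^2+4\tau^2R^2)}{a\sqrt T}.
\end{equation}
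We know of no other convergence theorem for BSAM.

\subsection{The Convergence of SAM and Its Variants}

The work closest to ours falls into two groups.

The first group quantifies the error caused by a fixed radius. Si and Yun~\cite{si} proved bounds for SAM with an additive term of order $\tau^2\rho^2$, and showed through non-stationary limit points that this order is unavoidable. Oikonomou and Loizou~\cite{ol25} analyzed normalized and unnormalized SAM under relaxed noise conditions. Adly and Le~\cite{adly} identified the floor of a deterministic family with partial normalization. Ajalloeian and Stich~\cite{as} treated SGD with a general bounded bias. Their type of argument, combined with the estimate $\|\bc_t\|\le2\tau R$ of~\cite{bsam}, gives BSAM a floor of at most $4\tau^2R^2$. This generic bound ignores the direction of the correction. For equal radii and small noise, our results show that it is too large by a factor approaching $32$.

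The second group changes the radius. Khanh et al.~\cite{khanh} obtained stationarity with diminishing radii. Adly and Le~\cite{adly} clipped the radius in proportion to the full gradient, and Oikonomou and Loizou~\cite{ol26} scaled the perturbation by a curvature bound. The latter two analyses are deterministic, and both rules use smoothness constants. Wang et al.~\cite{lets} learned the radius by bilevel optimization of a generalization gap. Our scheduler uses only stochastic gradients that are already available, and it is designed to keep the user's radii when they are harmless. Its statistic is a cumulative version of the inner product used in hypergradient descent~\cite{baydin}, applied to the correction instead of the whole step.

\section{Method}

\subsection{The Stationarity Floor}

Let $\rho$ bound $\rho_t^{max}$, and let $R$ bound $\rho_t^{max}+\rho_t^{min}$. For every $\lambda>0$, the Cauchy--Schwarz inequality and $2xy\le\lambda x^2+y^2/\lambda$ give
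\begin{equation}\label{eq:key}
\bg_t^\top\bc_t\ge\bg_t^\top\hat\bh_t-\|\bg_t\|\|\hat\bh_t\|\ge-\frac{\|\hat\bh_t-\lambda\bg_t\|^2}{2\lambda}.
\end{equation}
The descent-side gradient has disappeared from the right-hand side. The best $\lambda$ depends on the size of the noise relative to the ascent radius. We define $\lambda\in[1,2]$ and $\Gamma\ge0$ by
\begin{equation}\label{eq:gamma}
\sigma=(\lambda-1)\sqrt{2\lambda-1}\,\Gamma,\qquad \tau\rho=(2-\lambda)\sqrt{2\lambda}\,\Gamma.
\end{equation}
On $[1,2]$, the first coefficient increases strictly from $0$ to $\sqrt3$, and the second decreases strictly from $\sqrt2$ to $0$. Hence the solution is unique unless $\sigma=\rho=0$, in which case we take $\lambda=1$ and $\Gamma=0$. Appendix~\ref{app:align} shows that
\begin{equation}\label{eq:sandwich}
\max\Big\{\frac{\tau\rho}{\sqrt2},\frac{\sigma}{\sqrt3}\Big\}\le\Gamma\le\frac{\tau\rho}{\sqrt2}+\frac{\sigma}{\sqrt3}.
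\end{equation}
Our floor is $\Phi^2$, where
\begin{equation}\label{eq:phi}
\Phi=\min\{\Gamma,\,2\tau R\}.
\end{equation}
We also set $\alpha=(\lambda+1)/(2\lambda)$ if $\Gamma\le2\tau R$, and $\alpha=1/2$ otherwise. In both cases $\alpha\in[1/2,1]$.

\subsection{BSAM with Tested Radii}

Let $\eta_0\ge\dots\ge\eta_{T-1}>0$ be deterministic, and put $\eta_t=\eta_{T-1}$ for $t\ge T$. Momentum spreads each direction over later steps, so we use the effective learning rates and smoothness constant
\begin{equation}\label{eq:eff}
\gamma_t=(1-\beta)\sum_{k\ge0}\beta^k\eta_{t+k},\qquad \kappa=\tau\,\frac{1+\beta}{1-\beta}.
\end{equation}
The sequence $\gamma_t$ is non-increasing, and $(1-\beta)\eta_t\le\gamma_t\le\eta_t$. If $\beta=0$ or the learning rate is constant, then $\gamma_t=\eta_t$.

\textbf{Measuring misalignment:} To first order, the correction at step $t$ changes the loss by $-\gamma_t\bg_t^\top\bc_t$. The product $\bh_t^\top\bc_t$ is a biased estimate of $\bg_t^\top\bc_t$, since both factors come from one batch. We use the next batch instead and accumulate
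\begin{equation}\label{eq:stat}
S_k=\sum_{t<k}\gamma_t\,\bh_{t+1}^\top\bc_t.
\end{equation}
Algorithm~\ref{alg} follows any nominal radius schedule, such as that of~\cite{bsam}, until $S_k$ falls below a threshold $-B$. From then on, it multiplies both radii by $T^{-1/4}$.

\begin{algorithm}[t]
\caption{BSAM with tested radii}\label{alg}
{\bf Require:} $\bw_0$, horizon $T$, learning rates $\eta_t$, momentum $\beta$, nominal radii, threshold $B>0$.
\begin{algorithmic}[1]
\STATE $\theta=1$, $S_0=0$;
\FOR{$t=0,\ldots,T-1$}
\STATE Set $\rho_t^{max},\rho_t^{min}$ to $\theta$ times their nominal values;
\STATE Draw $\mathbf B_t$ and apply Eqs.~\eqref{eq:grads}--\eqref{eq:update};
\STATE If $t\ge1$, set $S_t=S_{t-1}+\gamma_{t-1}\bh_t^\top\bc_{t-1}$;
\STATE If $S_t<-B$, set $\theta=T^{-1/4}$;
\ENDFOR
\end{algorithmic}
\end{algorithm}

\textbf{Time complexity:} The test stores one vector and computes one inner product per step. It adds no forward or backward pass, and it does not take $\tau$, $\sigma$ or $a$ as input.

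\subsection{Convergence analysis}

We work under three assumptions.

\begin{assumption}[Smoothness]\label{as:smooth}
Every mini-batch loss, and hence $L$, has a $\tau$-Lipschitz gradient, where $\tau>0$.
\end{assumption}

\begin{assumption}[Unbiasedness and mean-square noise]\label{as:noise}
For all $t<T$, $\E_t[\bh_t]=\bg_t$ and $\E\|\bh_t-\bg_t\|^2\le\sigma^2$.
\end{assumption}

\begin{assumption}[Radii]\label{as:radii}
The radii are nonnegative and may depend on the history. They satisfy $\rho_t^{max}\le\rho<\infty$ and $\rho_t^{max}+\rho_t^{min}\le R$, where $R=\infty$ is allowed.
\end{assumption}

All three follow from the assumptions of~\cite{bsam} other than alignment. In particular, Assumption~\ref{as:noise} bounds the conditional variance only on average over the history. The next lemma takes the place of Eq.~\eqref{eq:align}.

\begin{lemma}[Alignment above the floor]\label{lem:align}
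Under Assumptions~\ref{as:smooth}--\ref{as:radii}, for all $t<T$,
\begin{equation}
\E[\bg_t^\top\bd_t]\ge\alpha\big(\E\|\bg_t\|^2-\Phi^2\big).
\end{equation}
\end{lemma}

\begin{theorem}[BSAM without alignment]\label{thm:upper}
Suppose Assumptions~\ref{as:smooth}--\ref{as:radii} hold and $\eta_0\le1/(28\kappa)$. Let $V=\sigma^2+\tau^2\rho^2$ and $\omega_t=\gamma_t(\alpha-7\kappa\gamma_t)$, so that $\gamma_t/4\le\omega_t\le\gamma_t$. Then, with all sums over $t<T$,
\begin{equation}\label{eq:main}
\frac{\sum\omega_t\E\|\bg_t\|^2}{\sum\omega_t}\le\Phi^2+\frac{4\Delta+56\kappa V\sum\gamma_t^2}{\sum\gamma_t}.
\end{equation}
In particular, for $\eta_t=T^{-1/2}$ and $T\ge(28\kappa)^2$,
\begin{equation}\label{eq:mainconst}
\frac1T\sum_{t<T}\E\|\bg_t\|^2\le\Phi^2+\frac{4\Delta+56\kappa V}{\sqrt T}.
\end{equation}
\end{theorem}

\begin{theorem}[Convergence with no floor]\label{thm:test}
Suppose Assumptions~\ref{as:smooth} and~\ref{as:noise} hold for the runs considered below, and the nominal radii satisfy Assumption~\ref{as:radii} with $R<\infty$. Let $T\ge\max\{4,64\kappa^2\}$ and $\eta_0\le T^{-1/2}$. Put $W=\sigma^2+4\tau^2R^2$ and $C=\Delta+3(1+\kappa)W$.

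\emph{(i)} For every $B>0$, Algorithm~\ref{alg} satisfies $\sum_{t<T}\gamma_t\E\|\bg_t\|^2\le2(C+B)$. For $\eta_t=T^{-1/2}$, this reads
\begin{equation}\label{eq:nofloor}
\frac1T\sum_{t<T}\E\|\bg_t\|^2\le\frac{2(C+B)}{\sqrt T}.
\end{equation}

\emph{(ii)} Suppose that BSAM with the nominal radii satisfies Eq.~\eqref{eq:align} for some $a\in(0,1]$, and that $T\ge4\kappa^2/a^2$. Then this nominal run satisfies
\begin{equation}\label{eq:nominal}
\sum_{t<T}\gamma_t\E\|\bg_t\|^2\le\frac{2(\Delta+\kappa W)}{a}.
\end{equation}
Moreover, with probability at least $1-6C/(aB)$, Algorithm~\ref{alg} on the same batches produces exactly the nominal iterates $\bw_0,\ldots,\bw_T$.
\end{theorem}

The proofs are in Appendices~\ref{app:align}--\ref{app:test}.

\textbf{Remark:} The cosine schedule $\eta_t=(1+\cos(\pi t/T))/(2\sqrt T)$ has $\sum\gamma_t\ge(1-\beta)\sqrt T/2$ and $\sum\gamma_t^2\le1$. Both theorems therefore give $O(T^{-1/2})$ rates for weighted averages under this schedule, a case left open in~\cite{bsam}. Eq.~\eqref{eq:nominal} reduces to Eq.~\eqref{eq:old} for $\beta=0$ and $\eta_t=T^{-1/2}$. Shrinking the radii from the first step would also remove the floor, but it would alter every run. The point of Theorem~\ref{thm:test} is that one rule has both properties (i) and (ii). Its proof uses only a bound on $\|\bc_t\|$ proportional to the radii, so it also applies to SAM, with $\bc_t=\hat\bh_t-\bh_t$.

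\section{Worst-Case Results}

\subsection{Lower Bounds}

In this section the radii are constant: $\rho_t^{max}=\rho$, $\rho_t^{min}=r$ and $R=\rho+r$. An \emph{instance} is a finite training set with batch size one, together with an initial point, for which Assumptions~\ref{as:smooth} and~\ref{as:noise} hold. In every instance below, $\Delta$ is bounded in terms of $\tau,\sigma,\rho,r$ alone.

\begin{theorem}[Optimality of the floor]\label{thm:lower}
Let $\epsilon\in(0,1)$.

\emph{(i)} If $0<\sqrt2\sigma\le\tau r$, then $\Phi=\Gamma$. For every $T$ there is an instance on which, for all learning rates and all $\beta$,
\begin{equation}
\min_{t<T}\E\|\bg_t\|^2\ge(1-\epsilon)\Phi^2.
\end{equation}

\emph{(ii)} For arbitrary $\sigma,\rho,r\ge0$, the same lower bound holds with $\Phi$ replaced by
\begin{equation}
\underline\Phi=\max\Big\{\frac{2\tau\rho}3,\ \min\Big\{\frac\sigma{\sqrt3},\frac{\tau r}2\Big\}\Big\}\ge\frac\Phi7,
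\end{equation}
on an instance with $\Delta\le3\underline\Phi^2/\tau$.

\emph{(iii)} Let $r>0$, and let $\sigma^2\ge9n\tau^2R^2$ for an integer $n\ge6$. There is a one-dimensional, strongly convex quadratic instance on which, for $\beta=0$ and $\eta_t=T^{-1/2}$,
\begin{equation}
\liminf_{T\to\infty}\,\min_{t<T}\E\|\bg_t\|^2\ge\Big(1-\frac5n\Big)4\tau^2R^2.
\end{equation}

In (ii) and (iii), the gradient variance is at most $\sigma^2$ at every point of the parameter space.
\end{theorem}

The proof is in Appendix~\ref{app:lower}. By Eq.~\eqref{eq:old}, part (iii) shows that no alignment constant independent of $T$ exists even for some scalar quadratics with additive noise.

\textbf{Remark:} Part (i) uses Assumption~\ref{as:noise} as stated, since the conditional variance of its instance may exceed $\sigma^2$ on an event of arbitrarily small probability. Its dimension grows with $T$. If the variance must be bounded at every point, then $\Phi$ is still optimal up to an absolute constant by (ii). It is then exact for $\rho=0$ and $\tau r\ge2\sigma/\sqrt3$, and asymptotically exact as $\sigma\to\infty$ for $r>0$. For $\sigma=0$, we only locate the floor between $\frac49\tau^2\rho^2$ and $\frac12\tau^2\rho^2$.

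\subsection{Parameter Studies}

\textbf{The two radii play different roles:} Fix $\tau$ and $\sigma$, take $\eta_t=T^{-1/2}$, and let the radii depend on $T$ with $\rho$ bounded. By Theorems~\ref{thm:upper} and~\ref{thm:lower}(ii), BSAM has an $O(T^{-1/2})$ guarantee over all instances with bounded $\Delta$ if and only if
\begin{equation}
\tau\rho+\min\{\sigma,\tau r\}=O(T^{-1/4}).
\end{equation}
Thus reducing only the descent radius cannot remove the floor. With exact gradients, reducing only the ascent radius is enough. This condition also explains the factor $T^{-1/4}$ in Algorithm~\ref{alg}.

\textbf{Comparison with SAM:} The floor of SAM is $\tau^2\rho^2$ at every noise level (compare~\cite{si,adly}). Indeed, $\|\hat\bh_t-\bh_t\|\le\tau\rho$, so the proof of Theorem~\ref{thm:upper} applies with $\Phi=\tau\rho$ and $\alpha=1/2$. Conversely, SAM stays at the origin of a scalar loss with $L'(0)=\tau\rho$ and $L'(\rho)=0$.

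Tab.~\ref{tab} evaluates Eq.~\eqref{eq:gamma} for $r=\rho$, in the range where Theorem~\ref{thm:lower}(i) applies. The two floors cross when $2\lambda(2-\lambda)^2=1$, that is, at $\sigma\approx0.54\,\tau\rho$. Below this noise level BSAM has the smaller floor, and above it SAM does. By Theorem~\ref{thm:lower}(iii), the ratio tends to $16$ as $\sigma\to\infty$.

\begin{table}[t]
\centering
\begin{tabular}{ccccc}
\hline
$\lambda$ & $\sigma/(\tau\rho)$ & BSAM & SAM & Generic BSAM bound\\ \hline
$\to1$ & $\to0$ & 0.500 & 1 & 16\\
1.10 & 0.082 & 0.561 & 1 & 16\\
1.20 & 0.191 & 0.651 & 1 & 16\\
1.30 & 0.336 & 0.785 & 1 & 16\\
1.40 & 0.535 & 0.992 & 1 & 16\\
1.45 & 0.662 & 1.140 & 1 & 16\\ \hline
\end{tabular}
\caption{Worst-case floors for $r=\rho$, and the generic bound $4\tau^2R^2$, in units of $\tau^2\rho^2$.}
\label{tab}
\end{table}

\section{Conclusions}

We have analyzed BSAM without the update-alignment assumption, allowing momentum and decaying learning rates. With fixed radii, the method reaches an explicit stationarity floor, whose order is always optimal and whose constant is exact when $0<\sqrt2\sigma\le\tau r$. A test based on one inner product per step removes this floor and, with a large enough threshold, rarely changes an aligned run.

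The exact constants for $\sigma=0$ and for intermediate noise above $\tau r/\sqrt2$ remain open. Our results concern first-order stationarity only, and the effect of the test on flatness and generalization is left for future work.

\appendices

\section{Proofs of Eq.~\eqref{eq:sandwich} and Lemma~\ref{lem:align}}\label{app:align}

\begin{proof}[Proof of Eq.~\eqref{eq:sandwich}]
We may assume $\Gamma>0$. The lower bound follows from the ranges of the coefficients in Eq.~\eqref{eq:gamma}. For the upper bound, let $x=\lambda-1$ and $y=(1+2x)/3$. Then
\begin{equation*}
\begin{aligned}
&\frac1\Gamma\Big(\frac{\tau\rho}{\sqrt2}+\frac\sigma{\sqrt3}\Big)=(1-x)\sqrt{1+x}+x\sqrt y\\
&\qquad=1+x(1-x)\Big[\frac1{1+\sqrt{1+x}}-\frac{2/3}{1+\sqrt y}\Big].
\end{aligned}
\end{equation*}
The bracket is nonnegative exactly when $1+\sqrt{3+6x}\ge2\sqrt{1+x}$. This holds because the square of the left-hand side is at least $4+6x$.
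\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:align}]
Here and below, write $G_t^2=\E\|\bg_t\|^2$. By unbiasedness, $\E[\bg_t^\top\bd_t]=G_t^2+\E[\bg_t^\top\bc_t]$.

We first recall the estimate of~\cite{bsam}. Rescaling $\check\bh_t$ in Eq.~\eqref{eq:dir} moves it by at most $\|\hat\bh_t-\check\bh_t\|$, so
\begin{equation}\label{eq:cbound}
\|\bc_t\|\le2\|\hat\bh_t-\check\bh_t\|\le2\tau(\rho_t^{max}+\rho_t^{min}).
\end{equation}
Since $\bg_t^\top\bc_t\ge-\frac12\|\bg_t\|^2-\frac12\|\bc_t\|^2$, the lemma follows when $2\tau R<\Gamma$.

For the other case, Assumption~\ref{as:noise} gives
\begin{equation}\label{eq:shift}
\E\|\bh_t-\lambda\bg_t\|^2\le(\lambda-1)^2G_t^2+\sigma^2.
\end{equation}
Suppose $1<\lambda<2$. The weights $\lambda-1$ and $2-\lambda$ sum to one, and $\|\hat\bh_t-\bh_t\|\le\tau\rho$. Convexity of the squared norm therefore yields
\begin{equation}\label{eq:hat}
\begin{aligned}
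\E\|\hat\bh_t-\lambda\bg_t\|^2&\le(\lambda-1)G_t^2+\frac{\sigma^2}{\lambda-1}+\frac{\tau^2\rho^2}{2-\lambda}\\
&=(\lambda-1)G_t^2+(\lambda+1)\Gamma^2.
\end{aligned}
\end{equation}
The equality uses Eq.~\eqref{eq:gamma} and $(\lambda-1)(2\lambda-1)+2\lambda(2-\lambda)=\lambda+1$.

The final bound in Eq.~\eqref{eq:hat} also holds at the endpoints. If $\lambda=1$, then $\bh_t=\bg_t$ almost surely and $\tau^2\rho^2=2\Gamma^2$. If $\lambda=2$, then $\hat\bh_t=\bh_t$ and $\sigma^2=3\Gamma^2$, so it is Eq.~\eqref{eq:shift}. Substituting into Eq.~\eqref{eq:key},
\begin{equation*}
\begin{aligned}
\E[\bg_t^\top\bd_t]&\ge G_t^2-\frac{(\lambda-1)G_t^2+(\lambda+1)\Gamma^2}{2\lambda}\\
&=\frac{\lambda+1}{2\lambda}(G_t^2-\Gamma^2).
\end{aligned}
\end{equation*}
This is the claim when $\Gamma\le2\tau R$.
\end{proof}

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

Unmarked sums run over $t<T$. We adapt the standard auxiliary sequence for momentum (see, e.g.,~\cite{yang}) to varying learning rates.

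\begin{lemma}\label{lem:descent}
On every sample path,
\begin{align}
\sum\gamma_t^q\|\bv_t\|^q&\le\sum\gamma_t^q\|\bd_t\|^q\qquad(q=1,2),\label{eq:mom}\\
\sum\gamma_t\bg_t^\top\bd_t&\le\Delta+\frac\kappa2\sum\gamma_t^2\|\bd_t\|^2.\label{eq:descent}
\end{align}
\end{lemma}

\begin{proof}
By convexity, $\|\bv_t\|^q\le(1-\beta)\sum_{k\le t}\beta^{t-k}\|\bd_k\|^q$. Multiply by $\gamma_t^q$, use $\gamma_t\le\gamma_k$, and sum over $t$ to obtain Eq.~\eqref{eq:mom}.

Let $\bz_t=\bw_t-\frac\beta{1-\beta}\gamma_t\bv_{t-1}$, so that $\bz_0=\bw_0$. Since $\gamma_t=(1-\beta)\eta_t+\beta\gamma_{t+1}$,
\begin{equation*}
\bz_{t+1}-\bz_t=-\frac{\gamma_t}{1-\beta}(\bv_t-\beta\bv_{t-1})=-\gamma_t\bd_t.
\end{equation*}
Smoothness and $\|\nabla L(\bz_t)-\bg_t\|\le\tau\|\bz_t-\bw_t\|$ give
\begin{equation*}
\begin{aligned}
L(\bz_{t+1})\le{}&L(\bz_t)-\gamma_t\bg_t^\top\bd_t+\frac\tau2\gamma_t^2\|\bd_t\|^2\\
&+\frac{\tau\beta}{1-\beta}\gamma_t^2\|\bv_{t-1}\|\|\bd_t\|.
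\end{aligned}
\end{equation*}
By Cauchy--Schwarz, monotonicity of $\gamma_t$ and Eq.~\eqref{eq:mom}, we have $\sum\gamma_t^2\|\bv_{t-1}\|\|\bd_t\|\le\sum\gamma_t^2\|\bd_t\|^2$. Summing over $t$ proves Eq.~\eqref{eq:descent}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Eq.~\eqref{eq:dir} gives $\|\bd_t\|\le\|\bh_t\|+2\|\hat\bh_t\|\le3\|\bh_t\|+2\tau\rho$. Hence $\E\|\bd_t\|^2\le13(G_t^2+V)$. By Lemmas~\ref{lem:align} and~\ref{lem:descent},
\begin{equation*}
\alpha\sum\gamma_t(G_t^2-\Phi^2)\le\Delta+7\kappa\sum\gamma_t^2(G_t^2+V).
\end{equation*}
Subtracting $7\kappa\sum\gamma_t^2(G_t^2-\Phi^2)$ from both sides yields
\begin{equation*}
\sum\omega_t(G_t^2-\Phi^2)\le\Delta+7\kappa(\Phi^2+V)\sum\gamma_t^2.
\end{equation*}
Eq.~\eqref{eq:sandwich} implies $\Phi^2\le V$. Dividing by $\sum\omega_t\ge\frac14\sum\gamma_t$ proves Eq.~\eqref{eq:main}. For a constant learning rate the weights are equal, which gives Eq.~\eqref{eq:mainconst}.
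\end{proof}

\section{Proof of Theorem~\ref{thm:test}}\label{app:test}

\begin{proof}
Let $U=2\tau R$ and $N=\sum\gamma_tG_t^2$, and define
\begin{equation*}
A_k=\sum_{t<k}\gamma_t\bg_t^\top\bc_t,\qquad Z=\max_{k<T}|S_k-A_k|.
\end{equation*}
We begin with two estimates that hold for both the tested run and the nominal run. By Eq.~\eqref{eq:cbound}, $\|\bc_t\|\le U$, so $\E\|\bd_t\|^2\le2(G_t^2+W)$. Since $\gamma_t\le T^{-1/2}$, Eq.~\eqref{eq:descent} gives
\begin{equation}\label{eq:N}
N+\E A_T\le\Delta+\frac{\kappa N}{\sqrt T}+\kappa W.
\end{equation}

Next, write
\begin{equation*}
\begin{aligned}
S_k-A_k={}&\sum_{t<k}\gamma_t(\bh_{t+1}-\bg_{t+1})^\top\bc_t\\
&+\sum_{t<k}\gamma_t(\bg_{t+1}-\bg_t)^\top\bc_t.
\end{aligned}
\end{equation*}
The first sum is a martingale, because $\bc_t$ is $\mathcal F_{t+1}$-measurable. Its second moment is at most $\sigma^2U^2\sum\gamma_t^2\le\sigma^2U^2$. By Doob's $L^2$ inequality, its expected maximal absolute value is at most $2\sigma U\le W$. By smoothness and Eq.~\eqref{eq:mom}, the absolute value of the second sum is at most
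\begin{equation*}
\frac{\tau U}{\sqrt T}\sum\gamma_t\|\bv_t\|\le\frac{\tau}{2\sqrt T}\sum\gamma_t\big(U^2+\|\bd_t\|^2\big).
\end{equation*}
The expectation of this bound is at most $\tau N/\sqrt T+\frac32\tau W$. As $\tau\le\kappa\le\sqrt T/8$, we obtain
\begin{equation}\label{eq:Z}
\E Z\le\frac N8+W+\frac32\kappa W.
\end{equation}

\emph{Part (i).} Let $\nu$ be the first $k<T$ with $S_k<-B$, and let $\nu=T-1$ if there is none. Then $\nu\ge1$ and $S_{\nu-1}\ge-B$, so $A_{\nu-1}\ge-B-Z$. For $t\ge\nu-1$, we use $\bg_t^\top\bc_t\ge-\frac14\|\bg_t\|^2-\|\bc_t\|^2$. We have $\|\bc_t\|^2\le U^2$ for $t\in\{\nu-1,\nu\}$, and $\|\bc_t\|^2\le U^2/\sqrt T$ for $t>\nu$. Therefore
\begin{equation*}
\sum_{t=\nu-1}^{T-1}\gamma_t\|\bc_t\|^2\le\frac{2U^2}{\sqrt T}+U^2\le2W,
\end{equation*}
and on every path
\begin{equation*}
A_T\ge-B-Z-\frac14\sum\gamma_t\|\bg_t\|^2-2W.
\end{equation*}
Taking expectations and using Eqs.~\eqref{eq:N} and~\eqref{eq:Z},
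\begin{equation*}
\Big(1-\frac14-\frac18-\frac18\Big)N\le\Delta+B+3W+\frac52\kappa W\le C+B.
\end{equation*}

\emph{Part (ii).} All quantities now refer to the nominal run. Eq.~\eqref{eq:align} gives $N+\E A_T\ge aN$. Since $\kappa/\sqrt T\le a/2$, Eq.~\eqref{eq:N} implies Eq.~\eqref{eq:nominal}.

Alignment also gives $\E_t[\bg_t^\top\bc_t]\ge-\|\bg_t\|^2$. The martingale $A_k-\sum_{t<k}\gamma_t\E_t[\bg_t^\top\bc_t]$ has second moment at most $U^2\sum\gamma_t^2G_t^2\le U^2N$. Doob's inequality yields
\begin{equation*}
\E\max_{k<T}(-A_k)\le N+2U\sqrt N\le2N+W.
\end{equation*}
Combining this with Eqs.~\eqref{eq:Z} and~\eqref{eq:nominal},
\begin{equation*}
\E\max_{k<T}(-S_k)\le3N+2(1+\kappa)W\le6C/a.
\end{equation*}
The maximum is nonnegative because $S_0=0$. By Markov's inequality, it exceeds $B$ with probability at most $6C/(aB)$. Outside this event, induction on $t$ shows that Algorithm~\ref{alg} keeps $\theta=1$ and agrees with the nominal run.
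\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

The next lemma turns a planar loss into a training set. It sends the noise of each step into a new coordinate, an idea used for SGD by Drori and Shamir~\cite{drori}.

\begin{lemma}\label{lem:lift}
Let $F:\mathbb R^2\to\mathbb R$ be $\tau$-smooth and bounded below, with $\|\nabla F\|\le M$ and $\nabla F(\mathbf 0)=(G,s)$, where $G>0$. Suppose that the direction~\eqref{eq:dir} of $F$ at $\mathbf 0$ has first coordinate zero. Let $n\ge\max\{T^2,2MT/G\}$, and on $\mathbb R^{n+1}$ take the sample losses
\begin{equation*}
f_j(\bw)=F(w^{(0)},w^{(j)}),\qquad j=1,\ldots,n,
\end{equation*}
sampled uniformly, with $\bw_0=\mathbf 0$. They are $\tau$-smooth, and $\Delta\le F(\mathbf 0)-\inf F$. For all learning rates, all $\beta$ and all $t<T$,
\begin{align*}
\E\|\bg_t\|^2&\ge(1-T^2/n)(G-2MT/n)^2,\\
\E\|\bh_t-\bg_t\|^2&\le s^2+4M^2T^2/n.
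\end{align*}
\end{lemma}

\begin{proof}
The first two claims are immediate. With probability at least $1-T^2/n$, the sampled indices $j_0,\ldots,j_{T-1}$ are distinct. On this event, we claim that $\bw_t$ and $\bv_{t-1}$ lie in the span of the coordinate vectors $\be_{j_0},\ldots,\be_{j_{t-1}}$. If this holds at time $t$, then $(w_t^{(0)},w_t^{(j_t)})=(0,0)$. Hence $\bh_t=G\be_0+s\be_{j_t}$, and $\bd_t$ is a multiple of $\be_{j_t}$. The claim follows by induction.

On the same event, at least $n-T$ samples have partial derivative $G$ in coordinate $0$ at $\bw_t$. The others have partial derivative at least $-M$. Thus $\|\bg_t\|\ge G-2MT/n$, which gives the first bound.

A conditional mean minimizes the mean squared error, so $\E\|\bh_t-\bg_t\|^2\le\E\|\bh_t-G\be_0\|^2$. The last squared norm equals $s^2$ on the event above and never exceeds $4M^2$.
\end{proof}

\begin{proof}[Proof of part (i)]
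Since $\sigma>0$, we have $\lambda\in(1,2]$. Define
\begin{equation*}
\bh=(\Gamma,\sigma),\quad\bu=\frac{\bh}{\|\bh\|},\quad\bp=\frac{(-1,\sqrt{2\lambda-1})}{\sqrt{2\lambda}},
\end{equation*}
and let $\ell=(\lambda-1)\sqrt{2\lambda}\,\Gamma/\tau$. By Eq.~\eqref{eq:gamma},
\begin{equation*}
\tau\ell=\sigma\sqrt{2\lambda/(2\lambda-1)}\le\sqrt2\sigma\le\tau r.
\end{equation*}
It follows that $\sqrt{2\lambda}\,\Gamma=\tau(\rho+\ell)\le\tau R$, and so $\Phi=\Gamma$.

We construct a $\tau$-smooth $F$ with
\begin{equation}\label{eq:line}
\nabla F(x\bu)=\bh+\tau\max\{x,-\ell\}\,\bp,\quad-r\le x\le\rho.
\end{equation}
Both $\bu$ and $\bp$ are unit vectors, so a reflection of the plane maps $\bu$ to $\bp$. Let $\bq_1,\bq_2$ be its orthonormal eigenvectors, and let $u_i,p_i,h_i$ denote coordinates in this basis. Then $|p_i|=|u_i|$. Consequently,
\begin{equation*}
\phi_i(xu_i)=h_i+\tau\max\{x,-\ell\}\,p_i,\quad-r\le x\le\rho,
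\end{equation*}
defines a $\tau$-Lipschitz function on a closed interval, which is a single point if $u_i=0$. Extend $\phi_i$ on each side with slope $\pm\tau$ until it reaches zero, and by zero afterwards. Set
\begin{equation*}
F(\bz)=\sum_{i=1}^2\int_0^{\bq_i^\top\bz}\phi_i(y)\,dy.
\end{equation*}
Then $F$ is $\tau$-smooth, $F$ and $\nabla F$ are bounded, and Eq.~\eqref{eq:line} holds. The function $F$ does not depend on $T$ or $\epsilon$.

By Eqs.~\eqref{eq:gamma} and~\eqref{eq:line}, the perturbed gradients at the origin are
\begin{equation*}
\begin{aligned}
\hat\bh&=\bh+\tau\rho\,\bp=\Gamma\big(\lambda-1,\sqrt{2\lambda-1}\big),\\
\check\bh&=\bh-\tau\ell\,\bp=\Gamma(\lambda,0).
\end{aligned}
\end{equation*}
Since $\|\hat\bh\|=\lambda\Gamma$, the first coordinate of the BSAM direction is $\Gamma+(\lambda-1)\Gamma-\lambda\Gamma=0$.

Multiplying a loss by a positive constant multiplies its BSAM direction by the same constant. We may therefore apply Lemma~\ref{lem:lift} to $(1-\epsilon/4)F$, for which $G^2\ge(1-\epsilon/2)\Gamma^2$ and $s^2<\sigma^2$. For large $n$, both Assumption~\ref{as:noise} and the claimed lower bound hold.
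\end{proof}

\begin{proof}[Proof of part (ii)]
Let $P=2\tau\rho/3$ and $Q=\min\{\sigma/\sqrt3,\tau r/2\}$. If $Q=\tau r/2$, then $\Phi\le2\tau R=3P+4Q$. Otherwise, Eq.~\eqref{eq:sandwich} gives $\Phi\le3P+Q$. In either case $\Phi\le7\underline\Phi$. It remains to attain each of $P$ and $Q$ when it is positive.

For $P$, we use a non-stationary fixed point, in the spirit of~\cite{si}. Take a single scalar sample with
\begin{equation*}
L'(w)=\begin{cases}
Pe^{\tau w/P},&w\le0,\\
P-\tau w,&0\le w\le\rho,\\
-\frac P2e^{-2\tau(w-\rho)/P},&w\ge\rho.
\end{cases}
\end{equation*}
This loss is $\tau$-smooth, and $w_0=0$ gives $\Delta=P^2/\tau$. At the origin, $h=P$, $\hat h=-P/2$ and $\check h>0$. Hence $d=P-P/2-P/2=0$, and $g_t=P$ for all $t$.

For $Q$, take $F(x,y)=F_1(x)+F_2(y)$ with
\begin{equation*}
\begin{aligned}
F_1'(x)&=Q\min\{1,e^{\tau x/Q}\},\\
F_2'(y)&=\min\big\{\sqrt3Q,\ \max\{0,\sqrt3Q+\tau y\}\big\}.
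\end{aligned}
\end{equation*}
It is $\tau$-smooth, $\|\nabla F\|\le2Q$, and $F(\mathbf 0)-\inf F=5Q^2/(2\tau)$. At the origin, $\bh=\hat\bh=(Q,\sqrt3Q)$ and $\bu=(1,\sqrt3)/2$. Since $\tau r\ge2Q$, the vector $\check\bh$ is a positive multiple of $(1,0)$. The first coordinate of the direction is thus $Q+Q-2Q=0$, and Lemma~\ref{lem:lift} with large $n$ gives the bound. At any $\bw$, each sample gradient is within $\sqrt3Q$ of the common vector $F_1'(w^{(0)})\be_0$. The variance is therefore at most $3Q^2\le\sigma^2$ everywhere.
\end{proof}

\begin{proof}[Proof of part (iii)]
Let $p=1/n$, and set
\begin{equation*}
\begin{gathered}
w_*=-(1-p)r,\qquad G=2(1-p)\tau(\rho-w_*),\\
M=n(G-\tau w_*).
\end{gathered}
\end{equation*}
Take $n-1$ samples with loss $\tau w^2/2$ and one with loss $\tau w^2/2+Mw$. Start at $w_0=w_*$. Then $L'(w)=G+\tau(w-w_*)$ and $\Delta\le2\tau R^2$. The variance at every point is $p(1-p)M^2\le9n\tau^2R^2\le\sigma^2$.

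Consider $w\in I=(-r,0)$. A sample of the first kind has $h=\tau w<0$, $\hat h=\tau(w-\rho)<0$ and $\check h=\tau(w+r)>0$. Its correction is $2\tau(w-\rho)$. For the remaining sample, $M\ge(n-1)\tau r>2\tau r$, so all three gradients are positive and the correction is zero. Therefore, when $w_t\in I$,
\begin{equation*}
\E_t[d_t]=L'(w_t)+2(1-p)\tau(w_t-\rho)=k(w_t-w_*),
\end{equation*}
where $k=(3-2p)\tau$.

Let $\zeta_t=d_t-\E_t[d_t]$ if $w_0,\ldots,w_t\in I$, and let $\zeta_t=0$ otherwise. These martingale differences are bounded by a constant $K$ independent of $T$. Take $T$ large enough that $\eta=T^{-1/2}\le1/k$, and define
\begin{equation*}
x_t=-\eta\sum_{j<t}(1-\eta k)^{t-1-j}\zeta_j.
\end{equation*}
The squared coefficients in this sum add up to at most $\eta/k$. The Azuma--Hoeffding inequality and a union bound give
\begin{equation*}
\Pr\Big[\max_{t<T}|x_t|\ge pr\Big]\le2T\exp\Big(-\frac{kp^2r^2\sqrt T}{2K^2}\Big)\to0.
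\end{equation*}
Outside this event, induction shows that $w_t=w_*+x_t\in I$ for all $t<T$. Since $G\ge2(1-p)^2\tau R$, we then have
\begin{equation*}
g_t\ge G-\tau pr\ge2\tau R\,(1-5p/2).
\end{equation*}
Finally, $(1-5p/2)^2\ge1-5/n$, which proves the claim.
\end{proof}

\end{document}
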